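\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lap}{\lessapprox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Exact Recovery of Arbitrary Two-Layer ReLU Networks by Weight Decay via Certificates on Random Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when minimizing weight decay over interpolating two-layer ReLU networks of arbitrary width returns the network that generated the labels. The existing finite-sample guarantee for several neurons requires orthogonal neurons, positive output weights, no biases, and spherically symmetric inputs. We prove exact recovery for every teacher network, with biases, under any input distribution that places a patch of mass across each of the teacher's hyperplanes. Let $\Delta$ be the least distance between two teacher neurons and $\Delta_-$ the least distance between two neurons of opposite sign. In dimension $d$, order $d(\Delta^{-1}+\Delta_-^{-3})$ samples suffice, up to a factor polynomial in the teacher's width, in $\log(1/\Delta)$, and in a constant describing the patches. This constant is dimension-free for Gaussian-smoothed inputs. For high-dimensional Gaussian inputs we show that both terms are necessary, teacher by teacher. The first is needed by every method, while the second is a cost of weight decay. The proof builds a dual certificate from one-dimensional interpolation problems on random lines.
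\end{abstract}

\section{Introduction}

Suppose that we observe the values, at $n$ independent points $x_1,\dots,x_n$ with law $P$, of a teacher network
\[
 f_*(x):=\ip{v_*}{x}+\sum_{j=1}^k a_j\,\sigma(\ip{w_j}{x}),\qquad \sigma(t):=\max(t,0).
\]
Here $x=(z,1)\in\R^D$, $D=d+1$, is an input $z\in\R^d$ with a constant appended, so the last coordinate of $w_j$ is a bias. We take $k\geqslant1$, $\|w_j\|=1$, $a_j\neq0$, and $w_j\neq\pm w_l$ for $j\neq l$. Every non-affine two-layer ReLU network has this form after merging neurons that share a hyperplane. We fit a student of width $N$ by solving
\begin{equation}\label{eq:wd}
 \min_{v,b_l,u_l}\ \frac12\sum_{l=1}^N\big(b_l^2+\|u_l\|^2\big)\quad\text{subject to}\quad
 \ip{v}{x_i}+\sum_{l=1}^N b_l\,\sigma(\ip{u_l}{x_i})=f_*(x_i)\ \ \forall i .
\end{equation}
We say that \emph{weight decay recovers $f_*$} if, for every $N\geqslant k$, every minimizer of \eqref{eq:wd} computes $f_*$ and each of its neurons $u_l$ is a multiple of some $w_j$.

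Weight decay acts as an $\ell_1$ penalty over the continuum of neurons \cite{NTS,Bach}, so this is a compressed sensing question for neural networks. Existing answers rest on dual certificates that can be computed from the symmetry of the inputs. Akiyama and Suzuki \cite{AS} prove recovery in the limit of vanishing regularization from $\mathrm{poly}(k,d)$ samples. They assume uniform inputs on the sphere and a bias-free teacher with orthogonal $w_j$ and positive $a_j$. Wang, Hua, Cand\`es and Pilanci \cite{WHCP} give deterministic isometry conditions for $k$ neurons. They obtain finite-sample guarantees for a linear teacher and for one normalized neuron, and treat one plain ReLU neuron as $n\to\infty$. Zhou and Ge \cite{ZG} construct certificates for separated teachers under the Gaussian population loss.

Other work describes the minimizers on a given data set, in one dimension \cite{BF} and in general \cite{DBC}. On the Boolean cube, a closely related penalty can prefer a multivariate interpolant to the ridge function that produced the labels \cite{AHS}. In Fourier super-resolution, signed spikes are recovered under a separation condition \cite{CFG}, whereas positive spikes need none \cite{dCG}. The extension of that theory to random features \cite{PKP} assumes smoothness that the ReLU lacks. These works leave open whether weight decay recovers a general teacher from non-symmetric inputs, and how many samples it needs to resolve nearby neurons.

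We answer both questions. Put $\dist(w,w'):=\min(\|w-w'\|,\|w+w'\|)$ and
\[
 \Delta:=\min\Big(1,\min_{j\neq l}\dist(w_j,w_l)\Big),\qquad
 \Delta_-:=\min\Big(1,\min_{a_ja_l<0}\dist(w_j,w_l)\Big).
\]
Our only assumption is that $P$ contains a family of short segments crossing each hyperplane $w_j^\perp$. The rest of $P$ is arbitrary.

\begin{definition}\label{def:vis}
Let $L\geqslant1$. A unit vector $w$ is \textbf{$L$-visible} under $P$ if there are a vector $h$ with $\ip hw=1$, $\|h\|\leqslant L$, and a random vector $y\in w^\perp$ such that:
\begin{enumerate}
\item for $s$ uniform on $[-1/L,1/L]$ and independent of $y$, the law of $y+sh$ is at most $L^2P$;
\item for every unit $u\perp w$, $\E\exp(\ip yu^2/L^2)\leqslant2$ and $\Pro(|\ip yu|\leqslant\varepsilon)\leqslant L\varepsilon$ for all $\varepsilon>0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that each $w_j$ is $L$-visible under $P$, and set $M:=(2kL\log(3/\Delta))^C$ and $\Gamma_0:=\Delta^{-1}+\Delta_-^{-3}$. If
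\[
 n\geqslant M\,\Gamma_0\,d,
\]
then weight decay recovers $f_*$ with probability at least $1-\exp(-n/(M\Gamma_0))$.
\end{theorem}

\noindent The neurons may be linearly dependent, $k$ may exceed $d$, and the sizes of the $a_j$ play no role. Visibility is checked in Lemma \ref{lem:examples}. For standard Gaussian inputs, a hyperplane meeting the unit ball is visible with an absolute constant. For any sub-Gaussian distribution smoothed by Gaussian noise, $L$ depends only on the noise level and on the mass near the hyperplane. For any continuous density that does not vanish identically on any teacher hyperplane, $L$ is finite, so recovery holds almost surely for all large $n$. The proof also covers networks without biases and, if $v_*=0$, students without the linear term.

Neither term in $\Gamma_0$ can be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $z\sim\mathcal N(0,I_d)$, and let $f_*$ be any teacher whose hyperplanes meet the unit ball. Suppose that
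\[
 \text{(a)}\ \ n\leqslant c\,d/\Delta,\qquad\text{or}\qquad
 \text{(b)}\ \ d\geqslant C\log(en)\ \text{ and }\ n\log^{14}(en)\leqslant c\,d/\Delta_-^3 .
\]
Then, with probability at least $0.9$, some interpolating network has smaller cost in \eqref{eq:wd} than every network that computes $f_*$. It has at most $k$ neurons in case (a) and at most $n$ in case (b).
\end{theorem}

\noindent In case (a) the data do not determine $f_*$ even when $k$ is known. Conversely, Proposition \ref{prop:ident} shows that $Md/\Delta$ samples always determine $f_*$ among networks with $k$ neurons. Thus weight decay is optimal up to the factor $M$ for teachers whose output weights share one sign. To resolve a close pair of opposite signs, it needs the cube of the inverse distance where the first power would be enough.

The proof starts from a one-dimensional identity. A certificate is a weighting of the inputs whose correlation with the function $|\ip xw|$ peaks exactly at the teacher's neurons. If the points $y+sh$ of a line are weighted by $F''(s)/2$ for a compactly supported $F$, this correlation is
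\begin{equation}\label{eq:line}
 \frac12\int F''(s)\,|\ip{y+sh}{w}|\,ds=|\ip hw|\,F(p_w),\qquad p_w:=-\frac{\ip yw}{\ip hw},
\end{equation}
and it is zero if $\ip hw=0$. The number $p_w$ is the position at which the line crosses $w^\perp$. We can therefore prescribe the value and gradient of the certificate at $w_j$ by prescribing $F$ and $F'$ at one point of each line. A random line preserves the distances between the $k$ neurons up to a polynomial factor, so no formula for $P$ is needed. Between neurons of opposite sign, $F$ must move from $1$ to $-1$ over a length of about $\Delta_-$. The weights then have size $\Delta_-^{-2}$ on a set of probability $\Delta_-$, and their variance is $\Delta_-^{-3}$.

On a finite sample the certificate is piecewise linear in $w$, and one input close to $w_j^\perp$ can destroy the peak at $w_j$. We prevent this by making the weights vanish linearly at every teacher hyperplane. The sampling error can then be controlled uniformly over all scales. This step uses two devices from Hand, Leong and Voroninski \cite{HLV}, the second going back to \cite{HV}: a sign change forces $|\ip x{w_j}|\leqslant|\ip x{w-w_j}|$, and an indicator can be replaced by a continuous majorant before passing to a net.

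\paragraph{Discussion.} The theorems determine the dependence on dimension and separation, up to logarithms, in the setting of Theorem \ref{thm:lower}. We do not optimize the polynomial in $k$ and $L$. The results concern global minimizers and do not provide an efficient algorithm. Among the ingredients, restriction to random lines is used for learning from queries in \cite{CKM}, the gluing of affine functions is Whitney's \cite{Whitney}, and the repeated correction of a certificate resembles the golfing scheme \cite{Gross}. Lemma \ref{lem:mem} adapts the memorization argument of Bubeck, Eldan, Lee and Mikulincer \cite{BELM}.

\section{Proof Technique}

We isolate a deterministic condition that implies recovery, and then show that random samples satisfy it. For a finite signed measure $\mu$ on $\R^D$ with a finite first moment, define
\[
 q_\mu(w):=\int|\ip xw|\,d\mu,\qquad J_0(\mu):=\int x\,d\mu,\qquad
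 J_j(\mu):=\int\sgn(\ip x{w_j})\,x\,d\mu .
\]
We call $J(\mu):=(J_0(\mu),\dots,J_k(\mu))$ the \emph{jet} of $\mu$. Note that $q_\mu(w_j)=\ip{J_j(\mu)}{w_j}$. The target jet is $g^*:=(0,\sgn(a_1)w_1,\dots,\sgn(a_k)w_k)$.

\begin{definition}
The sample satisfies the \textbf{Jet Interpolation Condition (JIC)} if every $g\in(\R^D)^{k+1}$ is the jet of a measure supported on the sample, and if for $g=g^*$ this measure $\mu$ can be chosen so that $|q_\mu(w)|<1$ for all unit $w\notin\{\pm w_1,\dots,\pm w_k\}$.
\end{definition}

\noindent The JIC is preserved when points are added to the sample and when any $w_j$ is replaced by $-w_j$.

\begin{theorem}[Deterministic Recovery Guarantee]\label{thm:det}
If the sample satisfies the JIC, then weight decay recovers $f_*$.
\end{theorem}

\begin{proof}
Let $\mu$ be the measure for $g^*$. Integrate the constraints of \eqref{eq:wd} against $\mu$, using $2\sigma(t)=|t|+t$ and $J_0(\mu)=0$. Every feasible student satisfies
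\[
 \sum_j|a_j|=\sum_l b_l\,q_\mu(u_l)\leqslant\sum_l|b_l|\,\|u_l\|\leqslant\frac12\sum_l\big(b_l^2+\|u_l\|^2\big).
\]
The teacher, with its two layers balanced, has cost $\sum_j|a_j|$. Hence a minimizer gives equality throughout, and each $u_l$ is a multiple of some $w_j$. The difference between the student and $f_*$ is then $\ip{v'}x+\sum_jc_j|\ip x{w_j}|$ for some $v'$ and $c_j$, and it vanishes on the sample. Integrating it against a measure with jet $g$ gives $\ip{v'}{g_0}+\sum_jc_j\ip{g_j}{w_j}=0$. Since $g$ is arbitrary, $v'=0$ and all $c_j=0$.
\end{proof}

\begin{proposition}\label{prop:jic}
Under the hypotheses of Theorem \ref{thm:upper}, the JIC holds with probability at least $1-\exp(-n/(M\Gamma_0))$.
\end{proposition}

\noindent Theorem \ref{thm:upper} follows from Theorem \ref{thm:det} and Proposition \ref{prop:jic}. For comparison, the signs are irrelevant when the width is constrained directly.

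\begin{proposition}\label{prop:ident}
Suppose that each $w_j$ is $L$-visible and $n\geqslant Md/\Delta$. With probability at least $1-\exp(-n\Delta/M)$, every interpolating network with at most $k$ neurons computes $f_*$.
\end{proposition}

\section{Proofs}

The letters $C,c$ denote positive absolute constants. We write $A\lesssim B$ if $A\leqslant(2kL)^CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Fix $K:=(2kL)^{C_0}$ for a large absolute constant $C_0$. The exponents hidden in $\lesssim$ never depend on $C_0$, so a quantity that is $\lesssim1/K$ can be made smaller than any given quantity that is $\gtrsim1$. We write $A\lap B$ if $A\leqslant(2kL\log(3/\Delta))^CB$, where now $C$ may depend on $C_0$.

We use the following consequence of the Hahn--Banach theorem.

\begin{lemma}\label{lem:hb}
Let $Y$ be an integrable random vector and $V$ a subspace such that $\Pro(|\ip Yv|\leqslant\varepsilon)\lesssim\varepsilon$ for all unit $v\in V$ and $\varepsilon>0$. Let $E$ be a set with $\Pro(Y\in E)\geqslant1/2$. For every vector $\gamma$ there is a function $S$, vanishing off $E$, with $|S|\lesssim\|\gamma\|$ and $\E[S(Y)\ip Yv]=\ip\gamma v$ for all $v\in V$.
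\end{lemma}

\begin{proof}
The hypotheses give $\E[|\ip Yv|\one_E(Y)]\gtrsim\|v\|$ on $V$. So the functional $\ip Yv\one_E(Y)\mapsto\ip\gamma v$ has norm $\lesssim\|\gamma\|$ on a subspace of $L^1$. Extend it to $L^1$ and multiply the representing bounded function by $\one_E$.
\end{proof}

\subsection{Scales, clusters and norms}

Let $P_j$ be the law of $y+sh$ in Definition \ref{def:vis} for $w_j$, and let $P_0:=\frac1k\sum_jP_j\leqslant L^2P$. Keep each $x_i$ with probability $L^{-2}(dP_0/dP)(x_i)$. Except with probability $e^{-n/(8L^2)}$, at least $n/(2L^2)$ points are kept, and given their number they are independent with law $P_0$. It therefore suffices to prove Proposition \ref{prop:jic} for samples from $P_0$.

For $x\sim P_0$ and any unit vector $u$,
\begin{equation}\label{eq:P0}
 \E\exp\big(\ip xu^2/(16L^2)\big)\leqslant2,\qquad \Pro(|\ip xu|\leqslant\varepsilon)\leqslant8L^2\varepsilon .
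\end{equation}
It is enough to check this under each $P_j$. The first bound follows from $|\ip xu|\leqslant|\ip yu|+1$. For the second, let $u'$ be the projection of $u$ on $w_j^\perp$ and $\beta:=|\ip hu|/L$. Given $y$, the event has probability at most $\min(1,\varepsilon/\beta)$, and it requires $|\ip y{u'}|\leqslant\varepsilon+\beta$. If $\|u'\|\geqslant1/(4L)$, its probability is at most $4L^2(\varepsilon+\beta)\min(1,\varepsilon/\beta)\leqslant8L^2\varepsilon$. Otherwise $|\ip hu|\geqslant1/2$ and $\varepsilon/\beta\leqslant2L\varepsilon$.

Define
\[
 r_1:=\frac{\Delta_-}K,\qquad \kappa:=\frac{\Delta_-}{K^2},\qquad \Gamma:=\frac1\Delta+\frac1{\kappa^3},
\]
so that $\Gamma\lap\Gamma_0$ and $\log\Gamma\lap1$. For $t\geqslant0$ define the increasing functions
\[
 \omega(t):=t^2+\frac{t^3}{\kappa^3},\qquad \psi(t):=\frac{t^3}{t+\Delta},\qquad
 \Omega(t):=K\psi(t)+\frac{t^3}{\kappa^3},\qquad \theta(t):=\frac{\Omega(t)}{t^2}=\frac{Kt}{t+\Delta}+\frac t{\kappa^3}.
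\]
The function $\omega$ will describe the decay of the certificate away from its peaks, and $\theta$ the size of its weights. Directly from the definitions,
\begin{equation}\label{eq:scales}
 \theta(t)\leqslant K\Gamma t,\qquad \theta(At)\leqslant(1+A)\theta(t),\qquad \Omega\leqslant K\omega .
\end{equation}
Multiplying $t$ by $A\geqslant1$ multiplies each of $\omega,\psi,\Omega$ by at most $A^3$. If $t\gtrsim\Delta$, then $t^2\lesssim\psi(t)$ and $\omega(t)\lesssim\Omega(t)$.

Link two indices if their neurons satisfy $\dist(w_j,w_l)\leqslant r_1$, and call the connected components \emph{clusters}. The output weights in a cluster share one sign. In each cluster choose a root $o$, and replace neurons by their negatives so that $\|w_l-w_o\|\leqslant kr_1$. Then $\dist$ is the Euclidean distance within a cluster. Fix a minimum spanning tree of each cluster, directed away from the root. Its edges have length at most $r_1$, and every edge on the tree path from $j$ to $l$ has length at most $\|w_j-w_l\|$.

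For an edge $(l,l')$ of length $\rho$ and a jet $g$, put
\[
 e_{l,l'}(g):=|\ip{g_{l'}-g_l}{w_{l'}}|+\rho\,\|g_{l'}-g_l\| .
\]
Let $\|g\|_*$ be the largest of the numbers $\|g_0\|,\dots,\|g_k\|$ and $e_{l,l'}(g)/\omega(\rho)$ over all edges. This is a norm. For a measure $\mu$, define the seminorm
\[
 \tn\mu:=\max\bigg\{\max_{0\leqslant j\leqslant k}\|J_j(\mu)\|,\ \sup_{\|w\|=1}|q_\mu(w)|,\
 \max_{1\leqslant j\leqslant k}\sup_{0<\|\delta\|\leqslant1}\frac{|q_\mu(w_j+\delta)-\ip{J_j(\mu)}{w_j+\delta}|}{\omega(\|\delta\|)}\bigg\}.
\]
For an edge $(l,l')$ and $\|\delta\|\leqslant\rho$, expanding $q_\mu(w_{l'}+\delta)$ at both endpoints gives
\[
 |\ip{J_{l'}(\mu)-J_l(\mu)}{w_{l'}+\delta}|\leqslant\big(\omega(\rho)+\omega(2\rho)\big)\tn\mu .
\]
Maximizing over $\delta$ yields
\begin{equation}\label{eq:jetnorm}
 \|J(\mu)\|_*\leqslant9\,\tn\mu .
\end{equation}

Call a function $\lambda$ \emph{admissible} if
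\[
 |\lambda(x)|\lap\theta(|\ip x{w_j}|)\ \text{ for all }x\text{ and }j,\qquad \|\lambda\|_\infty\lap\Gamma,\qquad \E\lambda^2\lap\Gamma .
\]
The remainder in the definition of $\tn\mu$ is the integral of
\[
 R_{j,\delta}(x):=|\ip x{w_j+\delta}|-\sgn(\ip x{w_j})\ip x{w_j+\delta}.
\]

\begin{lemma}\label{lem:wedge}
Let $\lambda$ be admissible, $u$ a unit vector and $0<r\leqslant1$. Put $t:=\ip x{w_j}$, $U:=\ip xu$ and $Y:=\lambda R_{j,ru}/\omega(r)$. Then
\[
 |Y|\lap\Gamma\,U^2\,\one_{\{|t|\leqslant r|U|\}},\qquad \E|Y|\lap1,\qquad \E Y^2\lap\Gamma .
\]
\end{lemma}

\begin{proof}
The remainder vanishes unless the sign changes, so $0\leqslant R_{j,ru}\leqslant2r|U|\one_{\{|t|\leqslant r|U|\}}$. On this event $|\lambda|\lap\theta(r|U|)$. By \eqref{eq:scales} we get the first claim, and also
\[
 |Y|\lap\min(\Gamma,1/r)\,(1+|U|)^2\,\one_{\{|t|\leqslant r|U|\}} .
\]
Splitting at $|U|=8L\sqrt{\log(e/r)}$ and using \eqref{eq:P0} gives
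\begin{equation}\label{eq:wedge}
 \E\big[(1+|U|)^4\one_{\{|t|\leqslant2r|U|\}}\big]\lesssim r\log^3(e/r).
\end{equation}
Apply \eqref{eq:wedge} with $\max(r,1/\Gamma)$ in place of $r$ to obtain the two moment bounds.
\end{proof}

\subsection{Certificates on random lines}

We prove two statements about the population. The first realizes an arbitrary jet. The second shows that for $g^*$ the same construction has strict peaks. Write $r(w):=\min_j\dist(w,w_j)$.

\begin{lemma}\label{lem:realize}
For every $g$ with $\|g\|_*\leqslant1$ there is an admissible $\lambda_g$ with $J(\lambda_gP_0)=g$ and $\tn{\lambda_gP_0}\lap1$.
\end{lemma}

\begin{lemma}\label{lem:peak}
There are an admissible $\lambda_*$ and a number $c_0\gtrsim1$ such that $J(\lambda_*P_0)=g^*$ and
\[
 |q_{\lambda_*P_0}(w)|\leqslant1-c_0\min\big(1,\omega(r(w))\big)\qquad\text{for all unit }w .
\]
\end{lemma}

Fix a jet $g$ with $\|g\|_*\leqslant2$ and a cluster $\Cl$ with root $o$. Let $(h,y)$ be given by the visibility of $w_o$. In three steps we construct a measure whose jet equals $g_j$ for $j\in\Cl$ and is zero in every other component.

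\paragraph{Step 1: Choosing the lines.}
Every $w$ within $2kr_1$ of $w_o$ has $\ip hw\in[0.9,1.1]$. Whenever $\ip hw\neq0$, write $\bar w:=w/\ip hw$, so that $p_w=-\ip y{\bar w}$. For $l\in\Cl$, put $p_l:=p_{w_l}$ and let $\xi_l:=y+p_lh\in w_l^\perp$ be the crossing point. Then
\begin{equation}\label{eq:cross}
 \ip{\xi_l}w=\big\langle y,\ w-\ip hw\bar w_l\big\rangle=\ip hw\,(p_l-p_w),
\end{equation}
where the first equality holds for all $w$.

If $v\perp h$, its projection $v'$ on $w_o^\perp$ satisfies $\ip v{w_o}=-\ip h{v'}$, and hence $\|v\|\leqslant2L\|v'\|$. So $\Pro(|\ip yv|\leqslant\varepsilon)\lesssim\varepsilon$ for unit $v\in h^\perp$. For unit $w$, the vector $w-\ip hw\bar w_l$ lies in $h^\perp$ and has norm at least $\dist(w,w_l)/\sqrt2$. Therefore, for unit $w\neq\pm w_l$ and any $u$,
\begin{equation}\label{eq:sb}
 \Pro\big(|\ip{\xi_l}w|\leqslant\varepsilon\dist(w,w_l)\big)\lesssim\varepsilon,\qquad \E|\ip{\xi_l}u|^3\lesssim\|u\|^3 .
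\end{equation}
Since $\ip{\xi_l}{w_j}=\ip{\xi_l}{w_j\pm w_l}$, a union bound gives some $Q\lesssim1$ for which the event
\[
 \G:=\big\{Q^{-1}\dist(w_l,w_j)\leqslant|\ip{\xi_l}{w_j}|\leqslant Q\dist(w_l,w_j)\ \text{ for all }l\in\Cl,\ 1\leqslant j\leqslant k\big\}
\]
has probability at least $1/2$. We condition on $\G$ from now on and write $\E'$ and $\Pro'$. The small-ball and moment bounds above survive, with a factor $2$. We have
\[
 |p_l-p_j|\asymp\|w_l-w_j\|,\qquad p_o=0,\qquad |p_l|\lesssim r_1\qquad(j,l\in\Cl).
\]
Let $\tau(s):=\min_{l\in\Cl}|s-p_l|$. If $\tau(s)\leqslant\kappa$, then $|s|\lesssim r_1$, so $|s|<1/L$, and
\begin{equation}\label{eq:away}
 |\ip{y+sh}{w_j}|\geqslant0.9\,\tau(s)\quad(j\in\Cl),\qquad
 |\ip{y+sh}{w_j}|\geqslant r_1/Q-L\kappa\geqslant\kappa\quad(j\notin\Cl).
\end{equation}

\paragraph{Step 2: Transferring the jet to each line.}
For $\gamma\in\R^D$, Lemma \ref{lem:hb} gives a function $S_\gamma(y)$ with $|S_\gamma|\lesssim\|\gamma\|$ and $\E'[S_\gamma\ip yv]=\ip\gamma v$ for $v\in h^\perp$. For $l\in\Cl$ define the random affine function
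\[
 A_{\gamma,l}(s):=\ip\gamma{\bar w_l}-S_\gamma(y)\,(s-p_l).
\]
Because $p_w-p_l=-\ip y{\bar w-\bar w_l}$ and $\bar w-\bar w_l\perp h$, we have $\E'A_{\gamma,l}(p_w)=\ip\gamma{\bar w}$. Set $T_o:=A_{g_o,o}$, and $T_{l'}:=T_l+A_{g_{l'}-g_l,\,l'}$ along each edge $(l,l')$. Then, for all $l\in\Cl$,
\begin{equation}\label{eq:T}
 \E'T_l(p_w)=\ip{g_l}{\bar w},\qquad |T_l'|\lesssim1,\qquad |T_l(s)|\lesssim1+|s| .
\end{equation}

These functions are also close to one another. Let $H$ be a function with $H(r)/r$ increasing, such that $e_{l,l'}(g)\leqslant H(\|w_l-w_{l'}\|)$ on every edge. The choice $H=2\omega$ is always allowed. For distinct $j,l\in\Cl$ and $\rho:=\|w_j-w_l\|$, we have
\begin{equation}\label{eq:whitney}
 |T_l'-T_j'|\lesssim\frac{H(\rho)}\rho,\qquad |T_l(s)-T_j(s)|\lesssim H(\rho)\Big(1+\frac{|s-p_j|}\rho\Big).
\end{equation}
Indeed, $T_l-T_j$ is a signed sum over the at most $k$ edges of the tree path, each of length at most $\rho$. Each summand has slope $\lesssim H(\rho)/\rho$ and has size $\lesssim H(\rho)$ at its base point. That base point is at distance $\lesssim\rho$ from $p_j$.

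\paragraph{Step 3: Gluing.}
Let $\zeta(s):=(1-\Omega(|s|))_+^2$. This function has a Lipschitz derivative, vanishes for $|s|\geqslant\kappa$, and satisfies
\begin{equation}\label{eq:zeta}
 1-\zeta(s)\geqslant\min(1,\Omega(|s|)),\qquad |(1-\zeta)^{(i)}(s)|\leqslant C\,\Omega(|s|)/|s|^i\quad(i=0,1,2),
\end{equation}
since $0\leqslant\Omega'(t)\leqslant3\Omega(t)/t$ and $0\leqslant\Omega''(t)\leqslant6\Omega(t)/t^2$.

Choose a smooth nonnegative partition of unity $(\varphi_l)_{l\in\Cl}$ on $\R$ as follows. Outside the middle thirds of the gaps between consecutive points $p_l$, the function belonging to the nearest point equals $1$. On each middle third, pass from one adjacent function to the other by a rescaled fixed profile. Then $|\varphi_l^{(i)}(s)|\leqslant C\tau(s)^{-i}$ for $i\leqslant2$, and $\varphi_l(s)\neq0$ implies $|s-p_l|\leqslant2\tau(s)$. Define
\[
 F(s):=\sum_{l\in\Cl}\varphi_l(s)\,\zeta(s-p_l)\,T_l(s).
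\]
The function $F$ is supported in $\{\tau\leqslant\kappa\}$, satisfies $|F|\lesssim1$, and has tangent line $T_l$ at $p_l$. We claim that
\begin{equation}\label{eq:F2}
 |F''(s)|\lesssim\theta(\tau(s))\,\one_{\{\tau(s)\leqslant\kappa\}}\qquad\text{almost everywhere.}
\end{equation}
Let $\tau=\tau(s)\leqslant\kappa$, let $p_j$ be nearest to $s$, and write
\[
 F=T_j+\sum_l\varphi_l\,(T_l-T_j)-\sum_l\varphi_l\,\big(1-\zeta(\cdot-p_l)\big)\,T_l .
\]
The last sum has second derivative $\lesssim\Omega(\tau)/\tau^2$ by \eqref{eq:T} and \eqref{eq:zeta}. The first sum contributes only on the middle third of a gap with endpoints $p_j,p_l$. There $\tau\asymp\|w_j-w_l\|\geqslant\Delta$, so \eqref{eq:whitney} bounds its second derivative by $\lesssim\omega(\tau)/\tau^2\lesssim\Omega(\tau)/\tau^2$. This proves \eqref{eq:F2}.

Let $\mu_\Cl$ be the signed measure defined by $\int\phi\,d\mu_\Cl:=\frac12\E'\int F''(s)\,\phi(y+sh)\,ds$. The point $x=y+sh$ determines $s=\ip x{w_o}$ and $y$. Since $P_o\leqslant kP_0$ and $F$ is supported in $[-1/L,1/L]$, we have $\mu_\Cl=\lambda_\Cl P_0$ with $|\lambda_\Cl(x)|\lesssim\one_\G(y)|F''(s)|$. By \eqref{eq:away} and \eqref{eq:F2}, $|\lambda_\Cl(x)|\lesssim\theta(|\ip x{w_j}|)$ for every $j$. Also $\|\lambda_\Cl\|_\infty\lesssim\theta(\kappa)\leqslant2\kappa^{-2}$ and $\E|\lambda_\Cl|\lesssim\kappa\theta(\kappa)$, so $\E\lambda_\Cl^2\lesssim\kappa^{-3}$. Thus $\lambda_\Cl$ is admissible.

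Integration by parts gives $J_0(\mu_\Cl)=0$. It also gives $J_j(\mu_\Cl)=0$ for $j\notin\Cl$, because by \eqref{eq:away} $F$ vanishes near any crossing of $w_j^\perp$. For $j\in\Cl$ and $\ip hw\neq0$,
\[
 \ip{J_j(\mu_\Cl)}w=\frac{\ip hw}2\,\E'\!\int F''(s)\sgn(s-p_j)(s-p_w)\,ds=\ip hw\,\E'T_j(p_w)=\ip{g_j}w .
\]
Hence $J_j(\mu_\Cl)=g_j$. Finally, by \eqref{eq:line},
\begin{equation}\label{eq:qC}
 q_\Cl(w):=q_{\mu_\Cl}(w)=|\ip hw|\,\E'F(p_w),
\end{equation}
so $|q_\Cl|\lesssim1$ on the unit sphere.

\begin{proof}[Proof of Lemma \ref{lem:realize}]
We first realize $g_0$. By \eqref{eq:P0}, for some $Q\lesssim1$ the set
\[
 E:=\big\{x:\ |\ip x{w_j}|\geqslant1/Q\ \text{ and }\ |\ip x{w_j-w_l}|\leqslant Q\|w_j-w_l\|\ \text{ for all }j,l\big\}
\]
has $P_0(E)\geqslant1/2$. Lemma \ref{lem:hb} gives $\lambda_0$, supported on $E$, with $|\lambda_0|\lesssim1$ and $J_0(\lambda_0P_0)=g_0$. It is admissible because $\theta(1/Q)\gtrsim1$. On $E$ the signs of $\ip x{w_j}$ agree within each cluster. So $g':=J(\lambda_0P_0)$ is constant on each cluster, and $\|g'\|_*\lesssim1$.

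Apply the construction to $g-g'$, after rescaling, and put $\lambda_g:=\lambda_0+\sum_\Cl\lambda_\Cl$. This function is admissible, its jet is $g$, and $|q_{\lambda_gP_0}|\lesssim1$ on the sphere. Lemma \ref{lem:wedge} bounds the remaining term in $\tn{\lambda_gP_0}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peak}]
On an edge of length $\rho$ we have $e_{l,l'}(g^*)=3\rho^2/2$. So $\|g^*\|_*\leqslant2$, and we may take $H(r)=2r^2$. Apply the construction to $g^*$ and let $\lambda_*:=\sum_\Cl\lambda_\Cl$. It is admissible and has jet $g^*$.

Consider a cluster with positive output weights; the negative case is symmetric. Since $T_o(0)=1$, \eqref{eq:T} and \eqref{eq:whitney} give $|T_l(s)-1|\lesssim r_1+|s|$. In particular $T_l\in[1/2,2]$ on $\{\tau\leqslant\kappa\}$, and $0\leqslant F\leqslant2$. We claim that for some $C_1\lesssim1$, all $j\in\Cl$ and all $s$,
\begin{equation}\label{eq:pointwise}
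 F(s)\leqslant T_j(s)+C_1\psi(|s-p_j|)-\tfrac12\min\big(1,\Omega(\tau(s))\big).
\end{equation}
Put $b:=|s-p_j|$. If $\tau(s)\leqslant\kappa$, then by \eqref{eq:zeta},
\[
 F\leqslant\zeta(\tau)\sum_l\varphi_lT_l\leqslant\sum_l\varphi_lT_l-\tfrac12\min(1,\Omega(\tau)).
\]
If $l\neq j$ and $\varphi_l(s)\neq0$, then $|p_l-p_j|\leqslant3b$, so $\Delta\leqslant\|w_l-w_j\|\lesssim b$. By \eqref{eq:whitney}, $|T_l(s)-T_j(s)|\lesssim b^2\lesssim\psi(b)$, which gives \eqref{eq:pointwise}. If $\tau(s)>\kappa$, then $F(s)=0$ and $T_j(s)\geqslant3/4-C_2b$ with $C_2\lesssim1$. Either $C_2b\leqslant1/4$, or $b\gtrsim1$ and $C_2b\lesssim\psi(b)$. In both cases \eqref{eq:pointwise} holds.

Now fix a unit vector $w$ with $r:=r(w)>0$. By evenness we may assume $r=\|w-w_j\|$, and by symmetry that $a_j>0$. Put $G:=\min(1,\Omega(r))$.

\emph{Distant clusters.} By \eqref{eq:cross} and \eqref{eq:qC}, every cluster satisfies
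\begin{equation}\label{eq:leak}
 |q_\Cl(w)|\leqslant2L\sum_{l\in\Cl}\Pro'\big(|\ip{\xi_l}w|\leqslant L\kappa\big).
\end{equation}
If all neurons of $\Cl$ are at distance at least $r_1/2$ from $w$, then \eqref{eq:sb} makes this $\lesssim\kappa/r_1=1/K$. When $r>r_1$, this applies to every cluster and gives $|q_{\lambda_*P_0}(w)|\leqslant1/2$, as required.

Assume from now on that $r\leqslant r_1$. The bound $1/K$ still applies to every cluster not containing $j$, since $\dist(w,w_l)\geqslant\dist(w_j,w_l)/2$. For such a cluster, $|\ip{\xi_l}{w_j}|\geqslant r_1/Q$ on $\G$. The event in \eqref{eq:leak} then forces $|\ip{\xi_l}{w-w_j}|\geqslant r_1/(2Q)$, which has probability $\lesssim(r/r_1)^3$ by \eqref{eq:sb}. Together the two bounds give
\[
 \sum_{\Cl\not\ni j}|q_\Cl(w)|\lesssim K^{-1}\min(1,r^3/\kappa^3)\leqslant G/K .
\]

\emph{The cluster of $j$.} Put $s=p_w$ in \eqref{eq:pointwise} and take expectations. By \eqref{eq:cross}, $|p_w-p_j|\leqslant2|\ip{\xi_j}{w-w_j}|$. Hence \eqref{eq:sb} gives $\E'\psi(|p_w-p_j|)\lesssim\psi(r)\leqslant G/K$, where we used $\psi\leqslant\Omega/K$ and $\psi(r)\leqslant r^2\leqslant1/K$. Also by \eqref{eq:sb}, $\tau(p_w)\gtrsim r$ with probability at least $1/2$, so $\E'\min(1,\Omega(\tau(p_w)))\gtrsim G$. With \eqref{eq:T} and \eqref{eq:qC}, we obtain some $c_1\gtrsim1$ such that
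\[
 0\leqslant q_\Cl(w)\leqslant\ip{w_j}w-c_1G=1-r^2/2-c_1G .
\]
Adding the other clusters gives $-1/2\leqslant q_{\lambda_*P_0}(w)\leqslant1-r^2/2-c_1G/2$. Since $r^2+G\geqslant\min(1,\omega(r))$, the lemma follows.
\end{proof}

\subsection{Random samples satisfy the JIC}

Let $\widehat P$ be the empirical measure of $n$ independent points from $P_0$.

\begin{lemma}\label{lem:conc}
Let $\lambda$ be admissible and let $\eta\in(0,1)$ satisfy $1/\eta\lap1$. For some $M_1\lap1$,
\[
 \Pro\big(\tn{\lambda\widehat P-\lambda P_0}>\eta\big)\leqslant\exp\Big(M_1D-\frac n{M_1\Gamma}\Big).
\]
\end{lemma}

\begin{proof}
We use $t$ and $U$ as in Lemma \ref{lem:wedge}. Let $\eta'\leqslant\eta$, with $1/\eta'\lap1$, be chosen at the end.

\emph{A fixed function.} Suppose that
\begin{equation}\label{eq:bern}
 |Y|\lap\Gamma(1+U^2),\qquad \E Y^2\lap\Gamma .
\end{equation}
With $B:=8L\sqrt{\log\Gamma}$, \eqref{eq:P0} gives $\E[e^{U^2/(32L^2)}\one_{\{|U|>B\}}]\leqslant2\Gamma^{-2}$. Splitting at $|U|=B$ shows that $\E|Y|^p\leqslant p!\,\Gamma_1^{p-1}$ for all integers $p\geqslant2$, for some $\Gamma_1\lap\Gamma$. By Bernstein's inequality, the empirical mean of $Y$ is within $\eta'$ of $\E Y$ except with probability $2\exp(-c\eta'^2n/\Gamma_1)$.

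Condition \eqref{eq:bern} holds for
\begin{equation}\label{eq:families}
 \lambda U,\qquad \lambda\sgn(t)U,\qquad \lambda|U|,\qquad \lambda R_{j,ru}/\omega(r).
\end{equation}
For the first three this follows from admissibility and the same splitting. For the last it is Lemma \ref{lem:wedge}.

\emph{Small displacements.} The last family need not be uniformly Lipschitz as $r\to0$. For $r\leqslant r_0$ we majorize it, using Lemma \ref{lem:wedge}:
\[
 \frac{|\lambda|R_{j,ru}}{\omega(r)}\lap\Gamma U^2\one_{\{|t|\leqslant r_0|U|\}}\leqslant2Z_{j,u},\qquad
 Z_{j,u}:=\Gamma\,|U|\Big(|U|-\frac{|t|}{2r_0}\Big)_+ .
\]
Since $Z_{j,u}\leqslant\Gamma U^2\one_{\{|t|\leqslant2r_0|U|\}}$, \eqref{eq:wedge} lets us choose $r_0$ with $1/r_0\lap\Gamma^2$ such that $\E Z_{j,u}\leqslant\eta'$ and $Z_{j,u}$ satisfies \eqref{eq:bern}.

\emph{Nets.} By \eqref{eq:P0}, Markov's inequality and a $1/2$-net of the sphere, $\sup_{\|u\|=1}\int U^2\,d\widehat P\lesssim1$ except with probability $5^De^{-n}$. We have $\|\lambda\|_\infty\lap\Gamma$ and, with $U':=\ip x{u'}$,
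\[
 |R_{j,\delta}-R_{j,\delta'}|\leqslant2|\ip x{\delta-\delta'}|,\qquad
 |Z_{j,u}-Z_{j,u'}|\leqslant\Gamma\,|U-U'|\,(|U|+|U'|).
\]
On this event, the empirical and population means of the functions \eqref{eq:families} and $Z_{j,u}$ are Lipschitz in $u$ on the sphere and in $r\in[r_0,1]$, with constant $\lap\Gamma^C$. A net whose size has logarithm $\lap D$ therefore determines all of them to within $\eta'$. Take a union bound over this net and over $j$. Outside an event of the stated probability, all these deviations are at most $3\eta'$. For $r\leqslant r_0$, both means of the normalized remainder are then $\lap\eta'$, with a constant independent of $\eta'$. So $\tn{\lambda\widehat P-\lambda P_0}\lap\eta'$, and we choose $\eta'$ to make this at most $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jic}]
Let $\mathcal N$ be a $1/4$-net of the unit ball of $\|\cdot\|_*$, of size at most $9^{(k+1)D}$. Let $M_0\lap1$ bound $1+\tn{\lambda_gP_0}$ for $g\in\mathcal N$, and set $\eta:=\min(1,c_0)/(40M_0)$. Apply Lemma \ref{lem:conc} to $\lambda_*$ and to every $\lambda_g$ with $g\in\mathcal N$. If the constant in Theorem \ref{thm:upper} is large enough, all these estimates hold with the required probability.

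By \eqref{eq:jetnorm}, $\|J(\lambda_g\widehat P)-g\|_*\leqslant9\eta\leqslant1/4$ for $g\in\mathcal N$. So every jet in the unit ball is within $1/2$ of the jet of one of the measures $\lambda_g\widehat P$, each of which has seminorm at most $M_0$. Rescale the residual, repeat, and sum the geometric series. This shows that every $g$ is the jet of a measure on the sample with seminorm at most $2M_0\|g\|_*$, which is the first part of the JIC.

Apply this to $g^*-J(\lambda_*\widehat P)$, whose norm is at most $9\eta$, and add the resulting measure to $\lambda_*\widehat P$. We obtain a measure $\mu$ on the sample with $J(\mu)=g^*$ and
\[
 \tn{\mu-\lambda_*P_0}\leqslant\eta+18M_0\eta\leqslant c_0/2 .
\]
The measure $\mu-\lambda_*P_0$ has zero jet. By the definition of the seminorm,
\[
 |q_\mu(w)-q_{\lambda_*P_0}(w)|\leqslant\tfrac{c_0}2\min\big(1,\omega(r(w))\big)\qquad\text{for all unit }w.
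\]
Lemma \ref{lem:peak} now gives $|q_\mu(w)|<1$ whenever $r(w)>0$.
\end{proof}

\subsection{Lower bounds}

The next lemma says, in dual form, that labels $\phi\in\R^n$ can be memorized in dimension $p$ at a cost of about $\max(\|\phi\|_\infty,\|\phi\|_2/\sqrt p)$. Put $\ell:=\log(en)$.

\begin{lemma}\label{lem:mem}
Let $n\geqslant C$ and $p\geqslant C\ell$. Let $z_1,\dots,z_n\sim\mathcal N(0,I_p)$ be independent, and fix $\phi\in\R^n$. With probability at least $0.99$, every $m\in\R^n$ with $\sum_im_i(z_i,1)=0$ and
\[
 \Big|\sum_im_i\,|\ip{z_i}w+b|\Big|\leqslant\sqrt{\|w\|^2+b^2}\qquad\text{for all }w,b
\]
satisfies $|\ip m\phi|\leqslant C\ell^4\max(\|\phi\|_\infty,\|\phi\|_2/\sqrt p)$.
\end{lemma}

\begin{proof}
Normalize the maximum to be $1$. For $B>0$, the function $\sin t$ differs on $[-B,B]$ from $-\frac12\int_{-B}^B\sin(b)\,|t-b|\,db$ by an affine function. Hence
\begin{equation}\label{eq:sin}
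 \Big|\sum_im_i\sin\ip{z_i}w\Big|\leqslant2B^2\qquad\text{if }\|w\|\leqslant B\text{ and }\max_i|\ip{z_i}w|\leqslant B .
\end{equation}
Except with probability $n^{-50}$, we have $\|z_i\|^2\in[3p/4,5p/4]$ and $|\ip{z_i}{z_j}|\leqslant C\sqrt{p\ell}\leqslant p/4$ for all $i\neq j$. We work on this event. Draw $w\sim\mathcal N(0,(40\ell/p)I_p)$ independently, and set
\[
 u:=2\sum_j\phi_j\cos(\ip{z_j}w)\,\frac{z_j}{\|z_j\|^2}.
\]
We have
\[
 \E_w\big[2\cos\ip{z_i}w\cos\ip{z_j}w\big]=e^{-20\ell\|z_i-z_j\|^2/p}+e^{-20\ell\|z_i+z_j\|^2/p}=\one_{\{i=j\}}+O(n^{-20}),
\]
and therefore
\begin{equation}\label{eq:reproduce}
 \E_w\big[\cos(\ip{z_i}w)\ip{z_i}u\big]=\phi_i+O(n^{-19}).
\end{equation}

Each summand of $u$ is odd in $z_j$. Condition on $w$ and on the $z_j$ up to sign, and apply Hoeffding's inequality in its scalar and Hilbert space forms. This gives $\|u\|\leqslant C\sqrt\ell$ and $|\ip{z_i}u|\leqslant2|\phi_i|+C\ell\|\phi\|_2/\sqrt p$ for all $i$, except with probability $n^{-50}$. Let $B:=C\ell$, and call $w$ \emph{good} if $\|w\|$, $\|u\|$ and all $|\ip{z_i}w|$, $|\ip{z_i}u|$ are at most $B$. Together with Gaussian tail bounds for $w$, the joint probability that $w$ is not good is at most $n^{-40}$. So, except with probability $2n^{-20}$ over the $z_i$, the vector $w$ is good with conditional probability at least $1-n^{-20}$.

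For good $w$, let $\Phi(s):=\sum_im_i\sin\ip{z_i}{w+su/B}$. By \eqref{eq:sin}, $|\Phi|\leqslant8B^2$ on $[-1,1]$. Every derivative of $\Phi$ is bounded by $\|m\|_1$, so its Taylor polynomial of degree $\lceil30\ell\rceil$ is within $n^{-20}\|m\|_1$ of $\Phi$ on $[-1,1]$. Bernstein's inequality for polynomials bounds the derivative at $0$ by the degree times the maximum on $[-1,1]$. Thus
\[
 \Big|\sum_im_i\cos(\ip{z_i}w)\ip{z_i}u\Big|=B\,|\Phi'(0)|\leqslant C\ell^4\big(1+n^{-20}\|m\|_1\big).
\]
For every $w$ the left side is at most $4n\|m\|_1$. Averaging over $w$ and using \eqref{eq:reproduce} gives
\[
 |\ip m\phi|\leqslant C\ell^4+Cn^{-17}\|m\|_1 .
\]
By a union bound the same inequality holds with each of the $n$ standard basis vectors in place of $\phi$. Summing these gives $\|m\|_1\leqslant Cn\ell^4$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
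If a network computes $f_*$, comparing the jumps of the gradient across the $j$th hyperplane gives $\sum_{l:\,u_l\parallel w_j}b_l\|u_l\|=a_j$. Its cost is therefore at least $\sum_j|a_j|$, and it suffices to find a cheaper interpolant. If $n\leqslant d$, an affine function interpolates almost surely at zero cost. So assume $n>d$. The relevant separation $\rho$, which is $\Delta$ in case (a) and $\Delta_-$ in case (b), is then at most $1/4$. Since $\sigma(t)=\sigma(-t)+t$, we may assume that $\rho=\|\delta\|$ for $\delta:=w_1-w_2$.

Put $t:=\ip x{w_1}$ and $V:=\ip x\delta$. The variable $t$ is Gaussian with variance at least $1/2$. So $V=\alpha t+V'$, where $|\alpha|\leqslant\sqrt2\rho$ and $V'$ is Gaussian, independent of $t$, with $\E V'^2\leqslant9\rho^2$. If $|t|\leqslant|V|$, then $|V|\leqslant2|V'|$. Conditioning on $V'$ gives
\begin{equation}\label{eq:gw}
 \Pro(|t|\leqslant|V|)\leqslant C\rho,\qquad \E\big[V^2\one_{\{|t|\leqslant|V|\}}\big]\leqslant C\rho^3 .
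\end{equation}

(a) By \eqref{eq:gw} and Markov's inequality, with probability at least $0.9$ at most $d$ samples have $\sgn\ip{x_i}{w_1}\neq\sgn\ip{x_i}{w_2}$. Write $\epsilon_j:=\sgn(a_j)$. Almost surely the span of these samples does not contain the fixed nonzero vector $\epsilon_1w_1-\epsilon_2w_2\in\R^{d+1}$. Choose $u$ orthogonal to them with $\ip{\epsilon_1w_1-\epsilon_2w_2}u<0$, and replace the first two neurons by
\[
 \epsilon_1\sigma\big(\ip{|a_1|w_1+s\epsilon_1u}x\big)+\epsilon_2\sigma\big(\ip{|a_2|w_2-s\epsilon_2u}x\big).
\]
For small $s>0$, the output at $x_i$ changes by $s\ip u{x_i}(\one_{\{\ip{x_i}{w_1}>0\}}-\one_{\{\ip{x_i}{w_2}>0\}})=0$. The cost of the balanced network has derivative $\ip{\epsilon_1w_1-\epsilon_2w_2}u<0$ at $s=0$.

(b) Assume $a_1>0>a_2$, and suppose that no interpolant of any width costs less than $\sum_j|a_j|$. The least cost of fitting a label vector is a seminorm on the space of attainable label vectors. A norming functional for the teacher's labels gives $m\in\R^n$ with $\sum_im_ix_i=0$ such that $q(w):=\sum_im_i|\ip{x_i}w|$ satisfies $|q(w)|\leqslant\|w\|$ and $q(w_j)=\sgn(a_j)$. Then
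\[
 q(w_1+\delta)-2q(w_1)+q(w_1-\delta)\leqslant(1+\rho)-2-1\leqslant-1 .
\]
The left side equals $\ip m\phi$, where $\phi_i:=2(|\ip{x_i}\delta|-|\ip{x_i}{w_1}|)_+$. By \eqref{eq:gw} and Gaussian tail bounds, $\|\phi\|_2^2\leqslant Cn\rho^3$ and $\|\phi\|_\infty\leqslant C\rho\sqrt\ell$ with probability at least $0.95$.

The vector $\phi$ depends only on a two-dimensional projection of the inputs. Condition on that projection and apply Lemma \ref{lem:mem} to the other $p=d-2$ coordinates. On an event of probability at least $0.9$, the existence of $m$ implies
\[
 1\leqslant C\ell^4\big(\rho\sqrt\ell+\sqrt{n\rho^3/d}\big).
\]
Our hypothesis and $n>d$ give $\rho^3\leqslant n\rho^3/d\leqslant c\,\ell^{-14}$, so this is impossible for small $c$. Hence a cheaper interpolant exists. Keeping its directions fixed and taking a basic solution of the $\ell_1$ problem for the output weights leaves at most $n$ neurons.
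\end{proof}

\subsection{Identifiability and examples}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
Let $f\neq f_*$ have at most $k$ neurons, normalized to unit length. We show that $P(f\neq f_*)\gtrsim\Delta$. If $f-f_*$ is linear in $x$, this follows from \eqref{eq:P0}.

Otherwise consider the $k$ disjoint sets $\{w:\dist(w,w_j)<\Delta/3\}$. Either one of them contains no neuron of $f$, or each contains exactly one and $f$ has no others. In both cases there is a $j$ such that $f-f_*$ has a nonzero coefficient on $|\ip x{w_j}|$ and has at most one other direction in the $j$th set.

Use the lines $y+sh$ belonging to $w_j$. For some $s_0\in(0,1/L]$ with $s_0\gtrsim\Delta$, with probability at least $1/2$ each of the at most $2k$ directions $w$ outside that set has $|\ip yw|>Ls_0$. Almost surely on this event, the restriction of $f-f_*$ to $|s|\leqslant s_0$ has a kink at $0$ and at most one other kink. Such a function is nonzero almost everywhere on at least one half of the interval. By visibility, $P(f\neq f_*)\gtrsim s_0\gtrsim\Delta$.

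The statement that $f(x)$ differs from a given label is a Boolean combination of at most $k+2^k$ polynomial conditions of bounded degree in $O(kD)$ parameters. By \cite{GJ}, a class defined by $S$ such conditions in $p$ parameters has VC dimension $O(p\log(2S))$, which here is $\lesssim D$. For a class of VC dimension $v\leqslant n$, the sample meets every set of probability at least $\gamma$, except with probability $2(2en/v)^v2^{-\gamma n/2}$ \cite{BEHW}. Taking $\gamma\asymp\Delta$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:examples}
Let $\mathcal H\subset\R^d$ be the hyperplane of the neuron $w$.
\begin{enumerate}
\item Let $z=\bar z+\varsigma g$, where $0<\varsigma\leqslant1$, $g\sim\mathcal N(0,I_d)$ is independent of $\bar z$, and $\E\exp(\ip{\bar z}u^2)\leqslant2$ for all unit $u$. If $\bar z$ lies within $\varsigma$ of $\mathcal H$ with probability at least $\alpha>0$, then $w$ is $C/(\alpha\varsigma)$-visible.
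\item If $z$ has a density bounded away from zero on a ball centered on $\mathcal H$, then $w$ is $L$-visible for some finite $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathcal H=\{z:\ip\nu z=b\}$ with $\|\nu\|=1$, and $w=(\nu,-b)/\sqrt{1+b^2}$. Take $h:=\sqrt{1+b^2}\,(\nu,0)$ and $y:=(y',1)$ for a random $y'\in\mathcal H$. For a unit $u\perp w$ we can write
\[
 \ip yu=\ip{y'}{u'}+\gamma\sqrt{1+b^2},\qquad u'\perp\nu,\quad \beta:=\|u'\|,\quad \beta^2+\gamma^2=1 .
\]

In the first case $|b|\leqslant1+\sqrt{\log(2/\alpha)}$. Condition $\bar z$ to lie within $\varsigma$ of $\mathcal H$, and let $y'$ be the projection of $z$ on $\mathcal H$. Given $\bar z$ and $y'$, the normal coordinate of $z$ has density at least $c/\varsigma$ within distance $\varsigma$ of $\mathcal H$. This gives the first visibility condition. The sub-Gaussian bound holds because conditioning increases expectations by at most a factor $1/\alpha$.

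For the small-ball bound, note that $\ip yu$ is Gaussian with variance $\varsigma^2\beta^2$ given $\bar z$. If $\beta\geqslant1/2$, its density is at most $1/\varsigma$. If $\beta<1/2$, its conditional mean has absolute value at least $1/2$ except with probability $16\beta^2/\alpha$. Its density on $[-1/4,1/4]$ is then at most $C+16\beta/(\alpha\varsigma)$.

In the second case, let $y'$ be uniform on the intersection of $\mathcal H$ with the concentric ball of half the radius. For large $L$, the input corresponding to $y+sh$ lies in the original ball and has density $O(L)$, which gives the first condition. The variable $\ip yu$ is bounded. It stays away from zero when $\beta$ is small and has a bounded density otherwise.
\end{proof}

\end{document}
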